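\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\title{Exact almost sure rate and exact tails of the volatility estimator for mixed fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lahiri (2016) studied a high frequency estimator $\hat\sigma_N^2$ of the volatility in a model driven by mixed fractional Brownian motion. We sharpen each of the three limit theorems of that article. For every Hurst parameter $H$ we find the almost sure cluster set of $\sqrt{N/\log N}\,(\hat\sigma_N^2-\sigma^2)$. For $H\ge\frac12$ it is $[-2\sigma^2/\sqrt3,\,2\sigma^2/\sqrt3]$. We give Edgeworth expansions of every order, uniform in $H$ and in the observation times, and correct the earlier Berry Esseen limit. For $H>\frac12$ we compute both tails with relative error tending to zero uniformly over all levels. The upper tail has a phase transition at a level between $1.94\,\sigma^2$ and $2\sigma^2$.
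\end{abstract}

\noindent\textbf{\textit{keywords}}: mixed fractional Brownian motion; volatility estimator; law of the logarithm; Edgeworth expansion; Berry Esseen bound; sharp large deviations

\section{Introduction}

Mixed fractional Brownian motion (MFBM) is the sum of a Brownian motion and an independent fractional Brownian motion. It brings dependent returns into the Black Scholes model, and Cheridito (2001) proved that for $H>\frac34$ its law is still equivalent to Wiener measure. Following Sun (2013), Lahiri (2016) estimated the volatility of this model by a normalised quadratic variation. That article states strong consistency, asymptotic normality, and a pointwise limit for $\sqrt N$ times the error of the normal approximation.

Several related results are available. The bounds of Dozzi, Mishura and Shevchenko (2015) give the almost sure rate $o(N^{-1/2+\varepsilon})$ for the normalised quadratic variation of MFBM. Viitasaari (2019) treats convergence and Berry Esseen bounds for general Gaussian quadratic variations, and Nourdin and Peccati (2015) give the optimal total variation rate inside one Wiener chaos. Tudor and Yoshida (2020) expand the law of the quadratic variation of MFBM, and Tudor and Yoshida (2023) give a general theory of expansions of any order. These distributional results control absolute errors. Large deviations were studied by Djellout, Guillin and Wu (1999) for realized variance in the Brownian case, and by Bercu, Gamboa and Rouault (1997) for quadratic forms of a fixed stationary Gaussian sequence. Bercu, Gamboa and Lavielle (2000) made the latter sharp. Their setting has a bounded spectral density. For MFBM with $H>\frac12$, the spectral density of the increments is unbounded and changes with $N$.

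Our first result is the exact almost sure rate, with its constant. The rate is $\sqrt{\log N/N}$, as for arrays with independent rows (Hu and Weber, 1992), but the constant is strictly smaller than the asymptotic variance would suggest. Part of the error varies slowly with $N$, and only the remainder is renewed when the grid changes. We have not found this law in the literature even for Brownian motion.

Our second result is an Edgeworth expansion of the density to every order. The method is classical, and what is added is that one constant serves all $H\in(0,1)$ and all choices of observation times, with the drift included. It also shows that two statements of Lahiri (2016) need correction.

Our third result replaces absolute error by relative error on the whole line when $H>\frac12$. One formula covers the central zone, moderate and large deviations, and arbitrarily extreme levels. Above a critical level, the upper tail is governed by a single eigenfunction of the fractional covariance. It is then exponentially heavier than in the Black Scholes model, even for $H>\frac34$.

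Section \ref{sec2} recalls the facts on MFBM that we use, and Section \ref{sec3} describes the model and the estimator. The results are stated in Section \ref{sec4}, and Section \ref{sec5} concludes. The Appendix contains the background and all proofs.

\section{Recapitulation of mixed fractional Brownian motion}\label{sec2}

Let $M_t=B_t+B_t^H$, $t\ge0$, where $B$ is a Brownian motion and $B^H$ is an independent fractional Brownian motion. Put
\[
\rho_H(x)=\tfrac12\big(|x+1|^{2H}+|x-1|^{2H}-2|x|^{2H}\big),\quad x\in\mathbb R,\qquad \Gamma_N=(\rho_H(i-j))_{0\le i,j<N}.
\]
On small scales the component of index $h=H\wedge\frac12$ dominates. We write
\[
f(x)=\sum_{k\in\mathbb Z}\rho_h(k)e^{ikx},\qquad m_k=\frac1{2\pi}\int_{-\pi}^{\pi}f^k,\qquad \bar m_2=\int_{\mathbb R}\rho_h(x)^2dx,
\]
so that $m_2=\sum_k\rho_h(k)^2$. For $H\ge\frac12$ we have $f=1$, $m_k=1$ and $\bar m_2=\frac23$. For $H<\frac12$ we have $m_2>1$ and $\sum_k|k|\rho_H(k)^2<\infty$. In that case $f$ is continuous and nonnegative, vanishes at $0$, and is smooth off $2\pi\mathbb Z$.

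For $H>\frac12$ put $\alpha=2H-1$, and let $K$ be the operator on $L^2[0,1]$ with kernel $H\alpha|t-s|^{\alpha-1}$. Then $\Var\int_0^1\varphi\,dB^H=\langle\varphi,K\varphi\rangle$. The operator is compact and positive definite, and its kernel is positive. Hence its eigenvalues satisfy $\lambda_1>\lambda_2\ge\dots>0$, and it has an orthonormal eigenbasis $(e_j)$ with $e_1>0$. The function $K1(t)=H(t^\alpha+(1-t)^\alpha)$ is not constant and has integral $1$. Together with Schur's test this gives
\begin{equation}\label{lam}
1<\lambda_1\le H2^{2-2H}\le\frac{2}{e\log2}<1.062 .
\end{equation}

\section{The model and the volatility estimator}\label{sec3}

For $\mu\in\mathbb R$, $\sigma>0$ and known $H\in(0,1)$, the price is
\[
S_t=S_0\exp\big(\mu t+\sigma M_t-\tfrac12\sigma^2(t+t^{2H})\big).
\]
Thus $\sigma^{-1}\log(S_t/S_0)=M_t+\int_0^tg$, where $g(t)=\mu/\sigma-\sigma/2-\sigma Ht^{2H-1}$. Given deterministic times $0=t_0<\dots<t_N=1$, put $\Delta_j=t_{j+1}-t_j$, $v_j=\Delta_j+\Delta_j^{2H}$ and
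\[
\hat\sigma_N^2=\frac1N\sum_{j=0}^{N-1}\frac1{v_j}\Big(\log\frac{S_{t_{j+1}}}{S_{t_j}}\Big)^2 .
\]
For $t_j=j/N$ this is the estimator of Lahiri (2016), who takes $\mu=0$. \emph{We use this regular grid everywhere except in Theorem \ref{T2} and Lemma \ref{L1}.}

We have $Q:=N\hat\sigma_N^2/\sigma^2=|\xi+b|^2$, where $\xi_j=v_j^{-1/2}(M_{t_{j+1}}-M_{t_j})$ and $b_j=v_j^{-1/2}\int_{t_j}^{t_{j+1}}g$. Let $R$ be the covariance matrix of $\xi$, so that $\tr R=N$. The cumulants of $Q$ are
\begin{equation}\label{cum}
\kappa_k=2^{k-1}(k-1)!\,\big(\tr R^k+k\langle b,R^{k-1}b\rangle\big).
\end{equation}
On the regular grid $R=\eta_N\Gamma_N+(1-\eta_N)I$ with $\eta_N=(1+N^{2H-1})^{-1}$. Finally, let $\beta$ be $0$, $\frac12\int_0^1g^2$ or $\int_0^1g^2$ according as $H<\frac12$, $H=\frac12$ or $H>\frac12$.

\section{Almost sure rate, Berry Esseen bound and exact tails}\label{sec4}

\subsection{Main Results}

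Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\mathrm{He}_m$ be the monic Hermite polynomials, and put $\Psi(u)=e^{u^2/2}(1-\Phi(u))$.

\begin{thm}\label{T1}
Let $H\in(0,1)$. Then $m_2>\bar m_2$, and almost surely the set of cluster points of
\[
\sqrt{\frac{N}{\log N}}\;(\hat\sigma_N^2-\sigma^2)
\]
is the interval $\big[-2\sigma^2\sqrt{m_2-\bar m_2},\ 2\sigma^2\sqrt{m_2-\bar m_2}\big]$. Its endpoints are the lower and upper limits of the sequence. For $H\ge\frac12$ they are $\mp2\sigma^2/\sqrt3$.
\end{thm}
\begin{proof}Given in the Appendix, under Almost sure rate.\end{proof}

\begin{thm}\label{T2}
Let $q_N$ be the density of $(Q-\kappa_1)/\sqrt{\kappa_2}$, and let $c_k=\kappa_k/(k!\,\kappa_2^{k/2})$. For an integer $r\ge0$ put
\[
\phi_r(x)=\phi(x)\sum\mathrm{He}_{3n_3+4n_4+\cdots}(x)\prod_{k\ge3}\frac{c_k^{n_k}}{n_k!},
\]
summing over integers $n_k\ge0$ with $\sum_k(k-2)n_k\le r$. There are $C$ and $N_0$, depending only on $r$ and an upper bound for $|\mu|/\sigma+\sigma$, such that
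\[
|q_N(x)-\phi_r(x)|\le CN^{-(r+1)/2}e^{-|x|}
\]
for all $x\in\mathbb R$, all $N\ge N_0$, all $H\in(0,1)$ and all times $0=t_0<\dots<t_N=1$.
\end{thm}
\begin{proof}Given in the Appendix, under Edgeworth expansion and Berry Esseen bound.\end{proof}

For the third theorem let $H>\frac12$ and $p=\lfloor1/\alpha\rfloor$. Let $P_N$ be the orthogonal projection onto the step functions of the grid. In the basis $\sqrt N1_{[j/N,(j+1)/N)}$, the operator $A_N=P_NKP_N$ has matrix $N^{-\alpha}\Gamma_N$. We write $\lambda$ for its largest eigenvalue, $e_{1,N}$ for the corresponding positive unit eigenvector, and $\gamma=\langle g,e_{1,N}\rangle$. Thus $\lambda$ and $\gamma$ depend on $N$. We also put $\gamma_j=\langle g,e_j\rangle$.

Let $K^l(s,t)$ be the iterated kernels and $\omega_k=k\sum_{l=1}^{k-1}K^l(0,1)K^{k-l}(0,1)$. With $*$ denoting convolution on $\mathbb Z$, define for $1\le k\le p$
\[
a_{k,N}=\begin{cases}\rho_H^{*k}(0)\,N^{1-k\alpha},&k\alpha<1,\\ \omega_k\log N,&k\alpha=1,\end{cases}
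\qquad \tau_k=\lim_{N\to\infty}(\tr A_N^k-a_{k,N}).
\]
Lemma \ref{L3} shows that these numbers are finite, and that $\tau_k=-\omega_k/(k\alpha(1-k\alpha))$ when $k\alpha<1$. With $\zeta$ standard normal, set
\begin{align*}
L_N(z)&=\frac N2\log(1+z)+\sum_{k=1}^p\frac{a_{k,N}z^k}{2k},\\
\Lambda_N(z)&=L_N(z)-\frac12\log(1-\lambda z)+\frac{\gamma^2z}{2(1-\lambda z)},\\
2\log\mathcal E(z)&=\sum_{k=1}^p\frac{(\tau_k-\lambda_1^k)z^k}{k}+\sum_{j\ge2}\Big[\frac{\gamma_j^2z}{1-\lambda_jz}-\log(1-\lambda_jz)-\sum_{k=1}^p\frac{(\lambda_jz)^k}{k}\Big],\\
J_N(z)&=E\exp\Big\{-\frac1{4N}\Big(\frac{(1+\lambda)(\zeta^2-1)}{1-\lambda z}+\frac{2\gamma\sqrt{(1+z)(1+\lambda)}\,\zeta}{(1-\lambda z)^{3/2}}\Big)^2\Big\}.
\end{align*}
For $H>\frac34$ we simply have $p=1$, $a_{1,N}=N^{2-2H}$ and $\tau_1=0$.

\begin{thm}\label{T3}
Let $H\in(\frac12,1)$. For large $N$, the function $y_N(z)=2(1+z)^2\Lambda_N'(z)/(N+N^{1-\alpha})$ is an increasing bijection from $(-1,1/\lambda)$ onto $(0,\infty)$. Uniformly in $0\le z<1/\lambda$,
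\[
P\big(\hat\sigma_N^2\ge\sigma^2y_N(z)\big)=(1+o(1))\,\mathcal E(z)\,\Psi\big(|z|\sqrt{N/2}\big)\,J_N(z)\,e^{\Lambda_N(z)-z(1+z)\Lambda_N'(z)} .
\]
The same formula holds for $P(\hat\sigma_N^2\le\sigma^2y_N(z))$, uniformly in $-1<z\le0$.
\end{thm}
\begin{proof}Given in the Appendix, under Exact tails.\end{proof}

\subsection{Consequences and comparison with Lahiri (2016)}

\begin{cor}\label{C1}
Let $F_N=\sqrt N(\hat\sigma_N^2-\sigma^2)/(\sigma^2\sqrt{2m_2})$ and $\delta_N=\tr R^2/(Nm_2)-1$. Uniformly in $x$,
\[
P(F_N\le x)-\Phi(x)=-\phi(x)\Big[\frac{\delta_Nx}2+\frac1{\sqrt N}\Big(\frac{\beta}{\sqrt{2m_2}}+\frac{\sqrt2\,m_3}{3m_2^{3/2}}(x^2-1)\Big)\Big]+o\big(|\delta_N|+N^{-1/2}\big).
\]
The Kolmogorov and total variation distances from $F_N$ to $\mathcal N(0,1)$ have exact order $N^{2H-1}$ for $H\in(\frac14,\frac12)$, $N^{2-4H}$ for $H\in(\frac12,\frac58)$, and $N^{-1/2}$ for every other $H$.
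\end{cor}

Theorem 2 of Lahiri (2016) gives the asymptotic variance $2\sigma^4$ for all $H$. The correct value is $2\sigma^4m_2$, which is larger when $H<\frac12$. Theorem 3 there gives $-\Phi^{(3)}(x)/(3\sqrt2)$ as the limit of $\sqrt N(P(F_N\le x)-\Phi(x))$. For $H=\frac12$ or $H>\frac58$ the limit is in fact
\[
-\frac{\sqrt2}{3}\Phi^{(3)}(x)-\frac{\beta}{\sqrt2}\phi(x).
\]
This can be checked directly at $H=\frac12$, where $Q$ is noncentral chi-square. For $H\in(\frac14,\frac12)\cup(\frac12,\frac58)$ and $x\neq0$ there is no finite limit.

\begin{cor}\label{C2}
Let $H>\frac12$ and $y_*=1+1/\lambda_1$, so that $1.94<y_*<2$ by \eqref{lam}. Fix $y>0$ and put
\[
\mathcal I_N(y)=\max_{-1<z\le1/\lambda_1}\Big\{\frac{z}{2(1+z)}(N+N^{1-\alpha})y-L_N(z)\Big\}.
\]
(a) If $1<y<y_*$ and $z=y-1$, then
\[
P(\hat\sigma_N^2\ge y\sigma^2)\sim\frac{\mathcal E(z)}{|z|\sqrt{\pi N(1-\lambda_1z)}}\exp\Big\{\frac{\gamma_1^2z}{2(1-\lambda_1z)}-\mathcal I_N(y)\Big\}.
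\]
For $y<1$ the same formula holds for $P(\hat\sigma_N^2\le y\sigma^2)$.

\noindent(b) If $y>y_*$, put $d_N=(N+N^{1-\alpha})y-2y_*^2L_N'(1/\lambda_1)\sim N(y-y_*)$. Then
\[
P(\hat\sigma_N^2\ge y\sigma^2)\sim\mathcal E\Big(\frac1{\lambda_1}\Big)\sqrt{\frac{2\lambda_1}{\pi d_N}}\,\cosh\Big(\frac{\gamma_1\sqrt{d_N}}{1+\lambda_1}\Big)\exp\Big\{\frac{\gamma_1^2}{4\lambda_1^2(y-y_*)}-\frac{\gamma_1^2}{2(1+\lambda_1)}-\mathcal I_N(y)\Big\}.
\]
\end{cor}

For $y\le y_*$, the ratio $\mathcal I_N(y)/N$ tends to the Black Scholes rate $\frac12(y-1-\log y)$. For $y>y_*$ it tends to the smaller, affine rate $\frac12(y/(1+\lambda_1)-\log y_*)$. If $\mu=0$, then $g<0$ and so $\gamma_1\ne0$. The drift then multiplies the tail by $e^{(c+o(1))\sqrt N}$, with $c>0$, above $y_*$, and only by a constant below $y_*$. Theorem \ref{T3} also covers the transition between the two regimes.

For $H\le\frac12$ there is no such transition at a fixed level. The next statement is included for completeness. It adapts the argument of Bercu, Gamboa and Lavielle (2000) to a spectral density depending on $N$.

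\begin{prop}\label{P1}
Let $H\le\frac12$ and $\theta_*=1/(2\max f)$. Put $\Lambda(\theta)=-\frac N{4\pi}\int_{-\pi}^\pi\log(1-2\theta(\eta_Nf+1-\eta_N))$, and let $l_k(\theta)$ be the Fourier coefficients of $\log(1-2\theta f)$. Uniformly on compact subsets of $[0,\theta_*)$,
\[
P(Q\ge\Lambda'(\theta))\sim\Psi\big(|\theta|\sqrt{\Lambda''(\theta)}\big)\exp\Big\{\Lambda(\theta)-\theta\Lambda'(\theta)+\frac{\beta\theta}{1-2\theta}-\frac12\sum_{k\ge1}k\,l_k(\theta)^2\Big\}.
\]
The same holds for $P(Q\le\Lambda'(\theta))$ on compact subsets of $(-\infty,0]$. The limit of $\Lambda'(\theta)/N$ takes every value in $(0,\infty)$.
\end{prop}

\section{Conclusion}\label{sec5}

The error of the estimator has exact almost sure size $2\sigma^2\sqrt{(m_2-\bar m_2)\log N/N}$. After exact standardisation, the Edgeworth expansions hold uniformly in $H$ and in the observation times. With the limiting variance, the rate $N^{-1/2}$ fails precisely for $H\in(\frac14,\frac12)\cup(\frac12,\frac58)$. For $H>\frac12$ the tails are determined up to a factor $1+o(1)$ at all levels. For $H\le\frac12$ our tail formula is restricted to levels in compact subsets of $(0,\infty)$.

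\section{Appendix}

\subsection*{Notations and Background}

The letters $c,C$ denote positive constants that may change, and $\|A\|$ is the operator norm.

\textbf{Quadratic forms.} If $Z\sim\mathcal N(b,\Sigma)$, $Y=|Z|^2$ and $2\theta\|\Sigma\|<1$, then
\begin{equation}\label{mgf}
\log Ee^{\theta Y}=-\tfrac12\log\det(I-2\theta\Sigma)+\theta\langle b,(I-2\theta\Sigma)^{-1}b\rangle .
\end{equation}
This gives \eqref{cum}. Under the tilted measure $dP_\theta=e^{\theta Y}dP/Ee^{\theta Y}$, the vector $Z$ is Gaussian with mean $(I-2\theta\Sigma)^{-1}b$ and covariance $\Sigma(I-2\theta\Sigma)^{-1}$. As in Bahadur and Ranga Rao (1960), we use the identity
\begin{equation}\label{tilt}
P(\pm(Y-w)\ge0)=e^{-\theta w}Ee^{\theta Y}\cdot E_\theta\big[e^{-\theta(Y-w)};\ \pm(Y-w)\ge0\big],
\end{equation}
with the sign chosen so that $\pm\theta\ge0$.

\textbf{Second chaos.} Let $A$ be a symmetric Hilbert Schmidt operator on the Gaussian space of $(B,B^H)$, with eigenvalues $a_i$ and orthonormal eigenvectors $\zeta_i$. Put $I_2(A)=\sum a_i(\zeta_i^2-1)$. This is linear in $A$, and $\|I_2(A)\|_2^2=2\tr A^2$. For $2|u|\|A\|<1$ we have $\log Ee^{uI_2(A)}\le u^2\tr A^2/(1-2|u|\|A\|)$. As in Laurent and Massart (2000), this yields
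\begin{equation}\label{LM}
P\big(\pm I_2(A)>\sqrt{2t}\,\|I_2(A)\|_2+2t\|A\|\big)\le e^{-t},\qquad t>0.
\end{equation}
Take $t=(1+\varepsilon)\log N$ and apply the Borel Cantelli lemma. For second chaos variables $Y_N$ whose operators have norm $O(N^{-1/2})$, we get
\begin{equation}\label{BC}
\limsup_N\frac{|Y_N|}{\sqrt{2\log N}}\le\limsup_N\|Y_N\|_2\quad\text{a.s.}
\end{equation}
If $Y_i=I_2(A_i)$ for $i\le d$, and $\varphi$ is smooth with bounded gradient, Gaussian integration by parts gives
\begin{equation}\label{IBP}
E[Y_i\varphi(Y)]=\sum_jE[\Theta_{ij}\partial_j\varphi(Y)],\qquad \Theta_{ij}=EY_iY_j+I_2(A_iA_j+A_jA_i).
\end{equation}

\textbf{Strong Szeg\H o theorem} (Simon, 2005, Chapter 6). Let $a$ be a positive continuous function on the circle. Suppose that the Fourier coefficients $l_k$ of $\log a$ satisfy $\sum_{k\ge1}k|l_k|^2<\infty$. Then the Toeplitz matrices with symbol $a$ satisfy $\log\det T_N(a)-Nl_0\to\sum_{k\ge1}k|l_k|^2$.

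\subsection*{Preparation for the main results}

\begin{lem}\label{L1}
For all $H$ and all observation times, $\|R\|\le3$ and $|b|\le|\mu|/\sigma+2\sigma$. For $H\le\frac12$ we have $\|\Gamma_N\|\le2$. On the regular grid $|b|^2\to\beta$.
\end{lem}

\begin{proof}
For $H\le\frac12$, the covariance matrix of the increments of $B^H$ is $D-D'$, where $D$ is its diagonal and $D'$ has nonnegative entries. For a vector $a$ put $\bar a=(|a_j|)$. Since $D-D'$ is positive semidefinite,
\[
a^T(D-D')a\le a^TDa+\bar a^TD'\bar a\le2a^TDa .
\]
Hence $\|\Gamma_N\|\le2$ and $\|R\|\le2$. For $H>\frac12$ we have $a^TRa\le(1+\lambda_1)\sum a_j^2\Delta_j/v_j\le3|a|^2$.

For $H\ge\frac12$, Cauchy Schwarz gives $|b|\le\|g\|_{L^2}\le|\mu|/\sigma+2\sigma$. On the regular grid, $|b|^2=\|P_Ng\|^2/(1+N^{1-2H})\to\beta$.

Let $H<\frac12$. The constant part of $g$ contributes at most $|\mu/\sigma-\sigma/2|$ to $|b|$, and $O(N^{H-1/2})$ on the regular grid. With $u_j=t_{j+1}^{2H}-t_j^{2H}$, the other part contributes at most $\frac\sigma2(\sum u_j^2/\Delta_j^{2H})^{1/2}$. This is at most $\sigma/2$, because $u_j\le\Delta_j^{2H}$ and $\sum u_j=1$. On the regular grid the sum is $N^{-2H}\sum_{j<N}((j+1)^{2H}-j^{2H})^2$. It tends to $0$ because $(j+1)^{2H}-j^{2H}\to0$.
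\end{proof}

For $\ell\ge1$, let $\mathcal Q(n,\ell)$ be the class of variables $|Z|^2$ where $Z\sim\mathcal N(b,\Sigma)$ in $\mathbb R^n$, $\|\Sigma\|\le\ell$, $\tr\Sigma\ge n/\ell$ and $|b|\le\ell$.

\begin{lem}\label{L2}
Let $Y\in\mathcal Q(n,\ell)$, let $q$ be the density of $G=(Y-EY)/\sqrt{\Var Y}$, and form $\phi_r$ from the cumulants of $Y$. For $n\ge n_0(r,\ell)$,
\[
|q(x)-\phi_r(x)|\le C(r,\ell)\,n^{-(r+1)/2}e^{-|x|}.
\]
Also $Ee^{uG}\to e^{u^2/2}$ for each real $u$, uniformly over the class.
\end{lem}

\begin{proof}
At least $n/(2\ell^2)$ eigenvalues of $\Sigma$ exceed $1/(2\ell)$. So \eqref{mgf} gives $\Var Y\asymp n$ and $|c_k|\le C^kn^{1-k/2}$. For complex $|\omega|\le c\sqrt n$ we have $Ee^{\omega G}=\exp(\omega^2/2+\sum_{k\ge3}c_k\omega^k)$, which proves the last claim.

Let $\omega=\pm1+it$ with $|t|\le n^{1/7}$. The function $u\mapsto\exp(\sum_{k\ge3}c_k\omega^ku^{k-2})$ is analytic and bounded by $C$ on the disc $|u|\le c\sqrt n|\omega|^{-3}$. For large $n$ the radius exceeds $2$. Since $\int e^{\omega x}\mathrm{He}_m\phi=\omega^me^{\omega^2/2}$, the Taylor polynomial of degree $r$ of this function, evaluated at $u=1$, equals $e^{-\omega^2/2}\int e^{\omega x}\phi_r$. Cauchy's estimate gives
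\[
\Big|Ee^{\omega G}-\int e^{\omega x}\phi_r(x)dx\Big|\le Cn^{-(r+1)/2}|\omega|^{3r+3}e^{-t^2/2}.
\]
Now let $|t|>n^{1/7}$. Tilting by $e^{\pm G}$ changes each eigenvalue of $\Sigma$ by a factor in $[\frac12,2]$. The characteristic function of $(\sqrt a\zeta+m)^2$ at $u$ has modulus at most $(1+4a^2u^2)^{-1/4}$. Hence $|Ee^{\omega G}|\le C(1+ct^2/n)^{-cn}$. The integral of this bound over $|t|>n^{1/7}$ is smaller than any power of $1/n$, and so is that of $|\int e^{\omega x}\phi_r|$. Fourier inversion of $e^{\pm x}(q-\phi_r)$ completes the proof.
\end{proof}

We record a consequence of the case $r=0$. Let $n\to\infty$ with $\ell$ fixed. Let $Y$ be a positive multiple of a member of $\mathcal Q(n,\ell)$, with $EY=w+o(s)$ and $\Var Y\sim s^2$. Then the density $q$ of $Y-w$ satisfies
\begin{equation}\label{loc}
|s\,q(sx)-\phi(x)|\le o(1)\,e^{-|x|/2}.
\end{equation}
For $u\ge0$ we have $\int_0^\infty e^{-ux}\phi(x)dx=\Psi(u)\asymp(1+u)^{-1}$. So, uniformly in $\pm\theta\ge0$,
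\begin{equation}\label{mills}
E\big[e^{-\theta(Y-w)};\ \pm(Y-w)\ge0\big]=(1+o(1))\Psi(|\theta|s).
\end{equation}

\subsection*{Appendix: Almost sure rate}

\textbf{Step 1: reduction to one component.} Let $X$ be $B^H$, $M/\sqrt2$ or $B$ according as $H<\frac12$, $H=\frac12$ or $H>\frac12$. It is a fractional Brownian motion of index $h$. For $u\in[0,1]$ put
\[
\xi_j^N(u)=N^h\big(X_{(j+u+1)/N}-X_{(j+u)/N}\big),\qquad G_N(u)=N^{-1/2}\sum_{j=0}^{N-1}\big(\xi_j^N(u)^2-1\big).
\]
By Lemma \ref{L1}, the operators of $G_N(u)$ and of $N^{-1/2}(|\xi|^2-N)$ have norm at most $3N^{-1/2}$.

Write $\xi^0=\xi^N(0)$. If $H=\frac12$, then $\xi=\xi^0$. Otherwise $\xi=\sqrt{1-\epsilon}\,\xi^0+\xi^1$, where $\epsilon=\epsilon_N\to0$ and $\xi^1$ is independent of $\xi^0$. Their covariances satisfy $\|\Sigma_0\|\le2$, $\|\Sigma_1\|\le3$ and $\tr\Sigma_1=\epsilon N$. Therefore
\[
\Var(|\xi|^2-|\xi^0|^2)=2\epsilon^2\tr\Sigma_0^2+4(1-\epsilon)\tr\Sigma_0\Sigma_1+2\tr\Sigma_1^2\le C\epsilon N .
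\]
Also $\langle\xi,b\rangle$ is centred Gaussian with bounded variance, so it is $O(\sqrt{\log N})$ a.s. By \eqref{BC},
\begin{equation}\label{red}
\sqrt N(\hat\sigma_N^2/\sigma^2-1)=G_N(0)+o(\sqrt{\log N})\quad\text{a.s.}
\end{equation}
We split $G_N(0)=\bar G_N+\tilde G_N$, where $\bar G_N=\int_0^1G_N(u)du$. Both terms have operators of norm $O(N^{-1/2})$. Averaging over shifted grids, and the variance factor $\frac23$ that it produces for Brownian motion, appear in Zhang, Mykland and A\"it-Sahalia (2005).

\textbf{Step 2: covariances.} Let $r=N/N'\in[\frac12,2]$. Then $E\xi_i^N(u)\xi_j^{N'}(u')=\rho^{(r)}(r(j+u')-i-u)$, where
\[
\rho^{(r)}(x)=\tfrac12r^{-h}\big(|x+r|^{2h}-|x+r-1|^{2h}-|x|^{2h}+|x-1|^{2h}\big).
\]
As $h\le\frac12$, we have $\rho^{(r)}(x)^2\le C(1+|x|)^{-2}$. So $\psi_r(x)=\sum_{i\in\mathbb Z}\rho^{(r)}(x-i)^2$ has period $1$ and is uniformly continuous in $(r,x)$. Extending the sum over $0\le i<N$ to all of $\mathbb Z$ costs at most $C/(1+j)+C/(N'-j)$ for each $j$. Hence, uniformly in $u,u'$ and $r$,
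\begin{equation}\label{cov}
EG_N(u)G_{N'}(u')=\frac2{\sqrt{NN'}}\sum_{j=0}^{N'-1}\psi_r\Big(\frac{jN}{N'}+ru'-u\Big)+O\Big(\frac{\log N}N\Big).
\end{equation}
Put $\chi(r)=2r^{-1/2}\int_0^1\psi_r$. This function is continuous, $\chi(1)=2\bar m_2$, and $\psi_1(0)=m_2$. Integration over $u$ gives $E\bar G_NG_{N'}(u')=\chi(r)+o(1)$. Consequently
\begin{equation}\label{var}
E\bar G_N\bar G_{N'}=\chi(r)+o(1),\qquad E\tilde G_N^2\to s^2:=2(m_2-\bar m_2).
\end{equation}
The Fourier transform of $\rho_h$ is $c(1-\cos x)|x|^{-1-2h}$, which is positive almost everywhere. That of $\rho_h^2$ is a multiple of its self-convolution, and so is positive everywhere. Thus all Fourier coefficients of $\psi_1$ are positive. Fej\'er's theorem gives $\psi_1(0)>\int_0^1\psi_1$, that is, $s>0$.

If $N$ and $N'$ are coprime, then $jN/N'$ runs modulo $1$ through all multiples of $1/N'$. The sum in \eqref{cov} is then a Riemann sum, so the right side is $\chi(r)+o(1)$ for all $u,u'$. It follows that
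\begin{equation}\label{cop}
E\tilde G_N\tilde G_{N'}\to0\quad\text{uniformly over coprime pairs with }N/N'\in[\tfrac12,2].
\end{equation}

\textbf{Step 3: the averaged part is negligible.} Fix $\varrho\in(1,2)$ and let $n_k=\lceil\varrho^k\rceil$. By \eqref{LM} with $t=2\log k$, we have $\bar G_{n_k}=O(\sqrt{\log k})=o(\sqrt{\log n_k})$ a.s. Apply \eqref{BC} to $\bar G_N-\bar G_{n_k}$, where $n_k\le N<n_{k+1}$. By \eqref{var},
\[
\limsup_N\frac{\bar G_N^2}{2\log N}\le2\sup_{1\le r\le\varrho}|\chi(1)-\chi(r)|\quad\text{a.s.}
\]
Letting $\varrho\downarrow1$ gives $\bar G_N=o(\sqrt{\log N})$ a.s.

\textbf{Step 4: the remaining part.} By \eqref{BC} and \eqref{var}, $\limsup|\tilde G_N|/\sqrt{2\log N}\le s$ a.s. For the converse we use the smooth maximum interpolation of Chatterjee (2005), brought to Wiener space by Nourdin, Peccati and Viens (2014) and Koike (2019).

Fix $a\in(0,1)$. By Chebyshev's estimates, for large $n$ the interval $[n,2n]$ contains $d=\lfloor n^a\rfloor$ distinct primes $N_1,\dots,N_d$. Put $Y_i=\tilde G_{N_i}=I_2(A_i)$. The Hilbert Schmidt norm of $A_iA_j$ is at most $\|A_i\|(\tr A_j^2)^{1/2}\le Cn^{-1/2}$. So \eqref{LM} and a union bound give $E\max_{i,j}|\Theta_{ij}-EY_iY_j|\le Cn^{-1/2}\log n$. With \eqref{var} and \eqref{cop}, this shows that
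\[
\varepsilon_n:=E\max_{i,j}|\Theta_{ij}-s^21_{i=j}|\to0 .
\]
For $\nu>0$ let $\varphi(x)=\nu^{-1}\log\sum_ie^{\nu x_i}$. Then $0\le\varphi(x)-\max x_i\le\nu^{-1}\log d$ and $\sum_{i,j}|\partial_{ij}\varphi|\le2\nu$. Let $Y'\sim\mathcal N(0,s^2I)$ be independent of $Y$, and put $Y^t=\sqrt t\,Y+\sqrt{1-t}\,Y'$. By \eqref{IBP},
\[
\Big|\frac d{dt}E\varphi(Y^t)\Big|=\frac12\Big|\sum_{i,j}E\big[(\Theta_{ij}-s^21_{i=j})\partial_{ij}\varphi(Y^t)\big]\Big|\le\nu\varepsilon_n .
\]
Optimising $\nu$ gives $|E\max Y_i-E\max Y_i'|\le2\sqrt{\varepsilon_n\log d}$. Since $E\max Y_i'\sim s\sqrt{2\log d}$, the variable $Y^*=\max Y_i/\sqrt{2\log d}$ satisfies $EY^*\to s$. By \eqref{LM},
\[
P\Big(\max_iY_i>\max_i\|Y_i\|_2\sqrt{2(t+\log d)}+Cn^{-1/2}(t+\log d)\Big)\le e^{-t},
\]
so $E(Y^*-s)_+\to0$. Hence $Y^*\to s$ in $L^1$, and a.s.\ along a subsequence. Thus $s\sqrt a$ is a.s.\ a cluster point of $\tilde G_N/\sqrt{2\log N}$. The same argument applies to $-\tilde G_N$. Let $a$ run through the rationals. The cluster set is closed, so it equals $[-s,s]$. Together with \eqref{red} and Step 3, this proves Theorem \ref{T1}. \qed

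\subsection*{Appendix: Edgeworth expansion and Berry Esseen bound}

By Lemma \ref{L1}, $Q\in\mathcal Q(N,\ell)$ with $\ell=\max(3,|\mu|/\sigma+2\sigma)$. So Theorem \ref{T2} follows from Lemma \ref{L2}.

For Corollary \ref{C1} we start from
\[
\frac{\tr R^2}N=1+\eta_N^2\sum_{0<|k|<N}\Big(1-\frac{|k|}N\Big)\rho_H(k)^2 .
\]
For $H<\frac12$ the sum is $m_2-1+O(1/N)$, so $\delta_N\sim-2(1-1/m_2)N^{2H-1}$. For $H=\frac12$ we have $\delta_N=0$. For $\frac12<H<\frac34$ we get $\delta_N\sim N^{2-4H}\sum_{k\ne0}\rho_H(k)^2$. For $H\ge\frac34$ we get $\delta_N=O(N^{-1}\log N)$.

Next, $\tr R^3/N\to m_3$. For $H<\frac12$ this follows from $\eta_N\to1$ and the summability of $|\rho_H(k)|$. For $H\ge\frac12$ it follows from $|\tr R^3-N|\le C\tr(R-I)^2=CN\delta_N$. By \eqref{cum}, $c_3\sim\sqrt2\,m_3/(3m_2^{3/2}\sqrt N)$ and
\[
F_N=\sqrt{1+\delta_N+O(1/N)}\ \frac{Q-\kappa_1}{\sqrt{\kappa_2}}+\frac{\beta+o(1)}{\sqrt{2Nm_2}} .
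\]
Theorem \ref{T2} with $r=1$ and Taylor's formula give the stated expansion. They also give the bound $C(|\delta_N|+N^{-1/2})$ in total variation. The odd part of the main term has size $|\delta_N|$ and its even part has size $N^{-1/2}$. This gives the matching lower bound for the Kolmogorov distance. \qed

\subsection*{Appendix: Exact tails}

Until the proof of Proposition \ref{P1} we assume $H>\frac12$. We need the traces of powers of $A_N$ up to $o(1)$, and its top eigenvalue up to $o(1/N)$. For the Toeplitz trace problem, including second order terms for products of two matrices, see Ginovyan, Sahakyan and Taqqu (2014).

\begin{lem}\label{L3}
For $k\le p$ the numbers $\omega_k$ and $a_{k,N}$ are finite, and the limit $\tau_k$ exists and is finite. It equals $-\omega_k/(k\alpha(1-k\alpha))$ if $k\alpha<1$. Moreover $\sup_N\tr A_N^{p+1}<\infty$.
\end{lem}

\begin{proof}
For $k=1$ we have $\tr A_N=N^{1-\alpha}$. Let $k\ge2$. Let $V_k(r)$ be the sum of $\rho_H(j_1-j_2)\cdots\rho_H(j_k-j_1)$ over integer tuples with minimum $0$ and maximum $r$. Counting translates gives
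\begin{equation}\label{range}
\tr A_N^k=N^{-k\alpha}\sum_{r\ge0}(N-r)_+V_k(r).
\end{equation}
We claim that, with $\epsilon=1/(2k)$,
\begin{equation}\label{V}
V_k(r)=r^{k\alpha-2}\big(\omega_k+O(r^{-\epsilon\alpha})\big).
\end{equation}
For $l<k$, let $\Pi_l$ be the sum of $\prod_i\rho_H(j_i-j_{i-1})$ over paths $0=j_0,j_1,\dots,j_l=r$ with inner vertices in $[0,r]$. Let $\Pi_l^\circ$ be the same sum with inner vertices in $[1,r-1]$. All terms are positive. Choosing the positions of a minimum and a maximum on the cycle gives
\[
k\sum_{l=1}^{k-1}\Pi_l^\circ\Pi_{k-l}^\circ\le V_k(r)\le k\sum_{l=1}^{k-1}\Pi_l\Pi_{k-l}.
\]
We compare $\Pi_l$ and $\Pi_l^\circ$ with the integral of $\prod_iH\alpha|x_i-x_{i-1}|^{\alpha-1}$ over $[0,r]^{l-1}$, where $x_0=0$ and $x_l=r$. This integral equals $r^{l\alpha-1}K^l(0,1)$.

Every path has a step of length at least $r/l$, and this step has weight at most $Cr^{\alpha-1}$. The other $l-1$ steps determine the path, and each has total weight $O(r^\alpha)$. The same holds for the integral, so $K^l(0,1)<\infty$. Call a step short if its length is at most $r^{1-\epsilon}$. The same argument shows that paths with a short step contribute $O(r^{l\alpha-1-\epsilon\alpha})$. So does the part of the integral where some step has length at most $r^{1-\epsilon}+1$.

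Consider the paths with no short step. Those with an inner vertex at $0$ or $r$ contribute $O(r^{l-2}r^{l(1-\epsilon)(\alpha-1)})=O(r^{l\alpha-3/2})$. Since $\rho_H(j)=H\alpha|j|^{\alpha-1}(1+O(j^{-2}))$, the weight of each path with no short step is $1+O(r^{\epsilon-1})$ times the integral over the cube $\prod_{0<i<l}[j_i,j_i+1)$. Hence both $\Pi_l$ and $\Pi_l^\circ$ equal $r^{l\alpha-1}(K^l(0,1)+O(r^{-\epsilon\alpha}))$. This proves \eqref{V}.

If $k\alpha<1$, then $\rho_H^{*k}(0)=\sum_rV_k(r)<\infty$, and \eqref{range} gives
\[
\tr A_N^k-a_{k,N}=-N^{-k\alpha}\sum_r(r\wedge N)V_k(r)\to-\omega_k\int_0^\infty(x\wedge1)x^{k\alpha-2}dx=-\frac{\omega_k}{k\alpha(1-k\alpha)} .
\]
If $k\alpha=1$, then $\tr A_N^k=\sum_{r<N}V_k(r)-\omega_k+o(1)$. The sequence $V_k(r)-\omega_k/r$, $r\ge1$, is summable, so $\tau_k$ exists. If $k\alpha>1$, then \eqref{range} is bounded, by \eqref{V}.
\end{proof}

\begin{lem}\label{L4}
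We have $\lambda=\lambda_1+o(1/N)$, $\|e_{1,N}-e_1\|=o(N^{-1/2})$ and $\gamma=\gamma_1+o(N^{-1/2})$.
\end{lem}

\begin{proof}
By Young's inequality, finitely many applications of $K$ take $L^2$ into $L^\infty$, and one more takes it into $C[0,1]$. So $e_1$ is continuous. A convolution of symmetric unimodal functions is symmetric unimodal (Wintner, 1938). Hence each $K^n1$ is symmetric about $\frac12$ and unimodal, and so is $e_1=\lim K^n1/\|K^n1\|$. Thus $e_1$ has bounded variation.

Let $o_j$ be the oscillation of $e_1$ on the $j$th cell of the grid, and let $u=e_1-P_Ne_1$. Then
\[
\|u\|^2\le N^{-1}\max_jo_j\sum_jo_j=o(1/N).
\]
Since $\langle e_1,u\rangle=\|u\|^2$ and $\langle u,Ku\rangle\ge0$,
\[
\lambda_1(1-2\|u\|^2)\le\langle P_Ne_1,KP_Ne_1\rangle\le\lambda=\langle e_{1,N},Ke_{1,N}\rangle\le\lambda_1-(\lambda_1-\lambda_2)\big(1-\langle e_{1,N},e_1\rangle^2\big).
\]
As $\langle e_{1,N},e_1\rangle>0$, all three claims follow.
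\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $z_1\in(1/\lambda_1,1/\lambda_2)$, and take $N$ so large that $1/\lambda<z_1$. Put $w(z)=2(1+z)^2\Lambda_N'(z)$. Then
\begin{equation}\label{w}
w(z)=\Big[N(1+z)+(1+z)^2\sum_{k\le p}a_{k,N}z^{k-1}\Big]+(1+z)^2\Big[\frac\lambda{1-\lambda z}+\frac{\gamma^2}{(1-\lambda z)^2}\Big].
\end{equation}
The first term is $2(1+z)^2L_N'(z)$. It vanishes at $-1$ and has derivative $N+o(N)$ on $[-1,z_1]$. The second term increases from $0$ to $\infty$. So $y_N$ is an increasing bijection.

\textbf{Step 1: the Laplace transform.} Let $W=(N+N^{1-\alpha})\hat\sigma_N^2/\sigma^2$. Then $W=|Z|^2$ with $Z\sim\mathcal N(P_Ng,I+A_N)$ in the $N$-dimensional space of step functions. Put $\theta=z/(2(1+z))$, so that $I-2\theta(I+A_N)=(1+z)^{-1}(I-zA_N)$. Write $W=T+W'$, where $T=\langle Z,e_{1,N}\rangle^2$ is independent of $W'$.

Let $\lambda_{j,N}$ be the eigenvalues of $A_N$ in decreasing order. Let $A_N'=A_N-\lambda e_{1,N}\otimes e_{1,N}$ and $g_N'=P_Ng-\gamma e_{1,N}$. By \eqref{mgf},
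\begin{equation}\label{lap}
Ee^{\theta W}=e^{\Lambda_N(z)}\mathcal E_N(z),\qquad Ee^{\theta W'}=(1+z)^{-1/2}e^{L_N(z)}\mathcal E_N(z),
\end{equation}
for $-1<z<1/\lambda$ and for $-1<z\le z_1$ respectively, where
\begin{align*}
2\log\mathcal E_N(z)={}&\sum_{k\le p}\frac{(\tr A_N^k-a_{k,N}-\lambda^k)z^k}k+z\langle g_N',(I-zA_N')^{-1}g_N'\rangle\\
&-\sum_{j\ge2}\Big[\log(1-\lambda_{j,N}z)+\sum_{k\le p}\frac{(\lambda_{j,N}z)^k}k\Big].
\end{align*}
Since $K$ is compact, $A_N\to K$ in norm. Hence $\lambda_{j,N}\to\lambda_j$, and $\lambda_{j,N}\le\lambda_j$ by the minimax principle. Lemma \ref{L3} and Fatou's lemma give $\sum\lambda_j^{p+1}<\infty$. The $j$th term of the last series is $O(\lambda_j^{p+1})$, locally uniformly on $\mathbb C\setminus[1/\lambda_2,\infty)$. By dominated convergence and Lemmas \ref{L3} and \ref{L4}, $\log\mathcal E_N\to\log\mathcal E$ locally uniformly on that domain. In particular $(\log\mathcal E_N)'$ is bounded on $[-1,z_1]$.

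Write $w=w(z)$ and $s=(1+z)\sqrt{2N}$. Then $\theta w=z(1+z)\Lambda_N'(z)$ and $|\theta|s=|z|\sqrt{N/2}$. By \eqref{tilt} and \eqref{lap}, it remains to prove, uniformly in $z$, that
\begin{equation}\label{goal}
E_\theta\big[e^{-\theta(W-w)};\ \pm(W-w)\ge0\big]=(1+o(1))\Psi(|\theta|s)J_N(z).
\end{equation}

\textbf{Step 2: the tilted law.} Since $d/d\theta=2(1+z)^2d/dz$,
\[
E_\theta W=w+2(1+z)^2(\log\mathcal E_N)'(z)=w+o(s).
\]
Under $P_\theta$, the vector $Z/\sqrt{1+z}$ has mean $\sqrt{1+z}\,(I-zA_N)^{-1}P_Ng$. Its covariance has the eigenvectors of $A_N$, with eigenvalues $(1+\lambda_{j,N})/(1-z\lambda_{j,N})\ge1$. For $j\ge2$ these eigenvalues are $1+O(\lambda_{j,N})$, and $\sum_j\lambda_{j,N}=N^{1-\alpha}$. So under $P_\theta$ we have $W'/(1+z)\in\mathcal Q(N-1,\ell)$ for a fixed $\ell$, and $\Var_\theta W'\sim s^2$, uniformly in $z$.

If $z\le\frac12$, the same holds for $W$ itself, by \eqref{lam}, and $J_N(z)\to1$ uniformly. In this range \eqref{goal} follows from \eqref{mills}.

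\textbf{Step 3: the range $z>\frac12$.} Here $\theta\ge\frac16$. The variable $T$ need not be close to Gaussian, so we keep its exact law. This is in the spirit of the non-normal saddlepoint bases of Wood, Booth and Butler (1993). Put $U=T-E_\theta T$. The tilted mean and variance of $\langle Z,e_{1,N}\rangle$ show that $J_N(z)=E_\theta e^{-U^2/(2s^2)}$.

Let $q$ be the tilted density of $W-w-U$, which is independent of $U$. It satisfies \eqref{loc}. Since $|\phi'(x)|\le Ce^{-|x|/2}$, for $x\ge0$ we get
\[
|s\,q(x-U)-\phi(U/s)|\le(o(1)+Cx/s)\,e^{x/s}e^{-|U|/(2s)} .
\]
So the left side of \eqref{goal} equals
\[
E_\theta\int_0^\infty e^{-\theta x}q(x-U)dx=\frac1{\theta s\sqrt{2\pi}}\Big(J_N(z)+o(1)\,E_\theta e^{-|U|/(2s)}\Big).
\]
As $\Psi(\theta s)\sim(\theta s\sqrt{2\pi})^{-1}$, it suffices to show that $E_\theta e^{-|U|/(2s)}\le CJ_N(z)$.

In law, $U=a((\zeta+\nu)^2-\nu_1^2)$ with $a>0$, $\nu\ge0$ and $\nu_1=\sqrt{1+\nu^2}$. Let $0<u\le\frac12$. The event $|U|\le ua\nu_1$ says that $|\zeta+\nu|$ lies in a certain interval, which contains $\nu_1$ and has length between $u$ and $2u$. This interval is within distance $2$ of $\nu$, so on it the density of $|\zeta+\nu|$ lies between $\phi(2)$ and $2\phi(0)$. Hence $P_\theta(|U|\le ua\nu_1)\asymp u\wedge1$ for all $u>0$, with absolute constants. It follows that $P_\theta(|U|\le ks)\le CkP_\theta(|U|\le s)$ for $k\ge1$, and
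\[
E_\theta e^{-|U|/(2s)}\le\sum_{k\ge1}e^{-(k-1)/2}P_\theta(|U|\le ks)\le CP_\theta(|U|\le s)\le CJ_N(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Put $w=(N+N^{1-\alpha})y$. The function $\theta w-L_N(z)$ maximised in $\mathcal I_N(y)$ has derivative $(w-2(1+z)^2L_N'(z))/(2(1+z)^2)$.

(a) The maximum is attained at the zero $z_0$ of this derivative, and $z_0\to y-1$. By \eqref{w}, the solution of $y_N(z)=y$ is at most $z_0$. The second term of \eqref{w} is bounded on $(-1,z_0]$, so this solution is $z_0+O(1/N)$. At it, $\theta w-L_N(z)=\mathcal I_N(y)+o(1)$ and $J_N(z)\to1$. Now apply Theorem \ref{T3}, with $\Psi(u)\sim(u\sqrt{2\pi})^{-1}$.

(b) For large $N$ the derivative is positive, so the maximum is at $1/\lambda_1$. We isolate the largest eigenvalue, as Zolotarev (1961) did for a fixed quadratic form. Take $z=1/\lambda$, so that $\theta=1/(2(1+\lambda))$, and tilt only $W'$. With $u_N(t)=e^{\theta t}P(T\ge t)$,
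\[
P(W\ge w)=e^{-\theta w}Ee^{\theta W'}\cdot E_\theta\,u_N(w-W').
\]
The derivative above is $O(N)$ near $1/\lambda_1$. So by \eqref{lap} and Lemma \ref{L4}, the first factor is asymptotic to $y_*^{-1/2}\mathcal E(1/\lambda_1)e^{-\mathcal I_N(y)}$.

The description of $W'$ in Step 2 remains valid at $z=1/\lambda$, and \eqref{lap} gives $E_\theta W'=w-d_N+O(1)$. By Lemma \ref{L2}, $w-W'=d_N-y_*\sqrt{2N}\,\zeta_N$, where $E_\theta e^{u\zeta_N}\to e^{u^2/2}$ for every real $u$.

The variable $T$ has the law of $(\sqrt{1+\lambda}\,\zeta+\gamma)^2$. Mills' ratio gives, as $t\to\infty$ and uniformly in $N$,
\[
u_N(t)\sim\sqrt{\frac{2(1+\lambda)}{\pi t}}\;e^{-\gamma^2/(2(1+\lambda))}\cosh\frac{\gamma\sqrt t}{1+\lambda}.
\]
For $t=O(N)$, Lemma \ref{L4} allows us to replace $\lambda,\gamma$ by $\lambda_1,\gamma_1$ here. Since $y_*/(1+\lambda_1)=1/\lambda_1$, we obtain
\[
\frac{u_N(w-W')}{u_N(d_N)}=\exp\Big(-\frac{|\gamma_1|\zeta_N}{\lambda_1\sqrt{2(y-y_*)}}\Big)+o(1)
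\]
uniformly for bounded $\zeta_N$. This holds also when $\gamma_1=0$.

For all real $t$ we have $u_N(t)\le C(1+t_+)^{-1/2}e^{|\gamma|\sqrt{t_+}/(1+\lambda)}$. At $t=w-W'$ we have $\sqrt{t_+}\le\sqrt{d_N}+C|\zeta_N|$. We also have $\sqrt{d_N/(1+t_+)}\le C(1+|\zeta_N|)$, because $t<d_N/2$ forces $|\zeta_N|\ge c\sqrt N$. So the ratio is at most $Ce^{C|\zeta_N|}$, and it is uniformly integrable. Its mean therefore tends to $\exp(\gamma_1^2/(4\lambda_1^2(y-y_*)))$. Multiplying the factors gives (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
For $\varphi\in C^2[0,\max f]$ we use an inequality of Laptev and Safarov (1996):
\begin{equation}\label{LS}
\Big|\tr\varphi(\Gamma_N)-\frac N{2\pi}\int_{-\pi}^\pi\varphi(f)\Big|\le\tfrac12\|\varphi''\|_\infty\,(Nm_2-\tr\Gamma_N^2).
\end{equation}
To see it, view orthonormal eigenvectors of $\Gamma_N$ as trigonometric polynomials $u_j$. The probability measures $|u_j|^2dx/(2\pi)$ add up to $N\,dx/(2\pi)$, and the means of $f$ under them are the eigenvalues. Expand $\varphi$ to second order about each mean and sum over $j$. In our case $Nm_2-\tr\Gamma_N^2=\sum_k(|k|\wedge N)\rho_H(k)^2$ is bounded.

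Let $D_N(\theta)=\log\det(I-2\theta\Gamma_N)-Nl_0(\theta)$. The function $f$ belongs to the Sobolev space of order $\frac12$, which is stable under composition with Lipschitz maps. So the strong Szeg\H o theorem gives $D_N(\theta)\to\sum_{k\ge1}k\,l_k(\theta)^2$ for $\theta<\theta_*$. The convergence is locally uniform, because \eqref{LS} bounds $D_N'$. With $\theta'=\theta\eta_N/(1-2\theta(1-\eta_N))$,
\[
-\tfrac12\log\det(I-2\theta R)=\Lambda(\theta)-\tfrac12D_N(\theta').
\]
For $H<\frac12$ we have $\theta'\to\theta$ and $|b|\to0$. For $H=\frac12$ we have $D_N=0$ and $R=I$. In both cases the last term of \eqref{mgf} tends to $\beta\theta/(1-2\theta)$.

Under $P_\theta$, the variable $Q$ lies in $\mathcal Q(N,\ell)$, with $\ell$ depending on the compact set. By \eqref{LS}, its mean is $\Lambda'(\theta)+O(1)$ and its variance is $\Lambda''(\theta)+O(1)$. Now \eqref{tilt} and \eqref{mills} give the formula.

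Finally, $\Lambda'(\theta)/N\to\frac1{2\pi}\int_{-\pi}^{\pi} f/(1-2\theta f)$. This limit is continuous and tends to $0$ as $\theta\to-\infty$. It tends to $\infty$ as $\theta\uparrow\theta_*$, because $f$ is smooth near its maximum.
\end{proof}

\section*{References}
{\small\parindent=0pt\parskip=2pt

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31.

Bercu, B., Gamboa, F. and Lavielle, M. (2000). Sharp large deviations for Gaussian quadratic forms with applications. \emph{ESAIM Probab. Stat.} 4.

Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 71.

Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} 7.

Djellout, H., Guillin, A. and Wu, L. (1999). Large and moderate deviations for estimators of quadratic variational processes of diffusions. \emph{Stat. Inference Stoch. Process.} 2.

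Dozzi, M., Mishura, Y. and Shevchenko, G. (2015). Asymptotic behavior of mixed power variations and statistical estimation in mixed models. \emph{Stat. Inference Stoch. Process.} 18. arXiv:1301.0993.

Ginovyan, M. S., Sahakyan, A. A. and Taqqu, M. S. (2014). The trace problem for Toeplitz matrices and operators and its impact in probability. \emph{Probab. Surv.} 11. arXiv:1304.6703.

Hu, T.-C. and Weber, N. C. (1992). On the rate of convergence in the strong law of large numbers for arrays. \emph{Bull. Austral. Math. Soc.} 45.

Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. \emph{Ann. Statist.} 47.

Lahiri, A. (2016). Asymptotic properties of the volatility estimator from high frequency data modeled by mixed fractional Brownian motion. arXiv:1611.08543.

Laptev, A. and Safarov, Yu. (1996). Szeg\H o type limit theorems. \emph{J. Funct. Anal.} 138.

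Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.

Nourdin, I. and Peccati, G. (2015). The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.} 143.

Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124.

Simon, B. (2005). \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society.

Sun, L. (2013). Pricing currency options in the mixed fractional Brownian motion. \emph{Physica A} 392.

Tudor, C. A. and Yoshida, N. (2020). Asymptotic expansion of the quadratic variation of a mixed fractional Brownian motion. \emph{Stat. Inference Stoch. Process.} 23.

Tudor, C. A. and Yoshida, N. (2023). High order asymptotic expansion for Wiener functionals. \emph{Stochastic Process. Appl.} 164. arXiv:1909.09019.

Viitasaari, L. (2019). Necessary and sufficient conditions for limit theorems for quadratic variations of Gaussian sequences. \emph{Probab. Surv.} 16. arXiv:1502.01370.

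Wintner, A. (1938). \emph{Asymptotic Distributions and Infinite Convolutions}. Edwards Brothers.

Wood, A. T. A., Booth, J. G. and Butler, R. W. (1993). Saddlepoint approximations to the CDF of some statistics with nonnormal limit distributions. \emph{J. Amer. Statist. Assoc.} 88.

Zhang, L., Mykland, P. A. and A\"it-Sahalia, Y. (2005). A tale of two time scales. \emph{J. Amer. Statist. Assoc.} 100.

Zolotarev, V. M. (1961). Concerning a certain probability problem. \emph{Theory Probab. Appl.} 6.

}
\end{document}
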